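\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmastar}[lemma]{{*}Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hr}{\widehat{\rho}_n}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{How Negative Can the Pseudo Regret of a\\ Risk-Averse Bandit Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the risk-averse multi-armed bandit of Xu, Haskell and Ye, the pseudo regret is the expected empirical risk of all observed costs minus the true risk of the best arm. It has been bounded from above, but it can also be negative: a policy can make its record look safer than every arm. We study the largest such understatement with $K$ bounded arms and $n$ pulls. Our main result is a gap theorem for all law-invariant convex risk measures. The understatement is $O(1/n)$, uniformly in $K$, for the mean and the entropic risk measures. For every other risk measure it is at least of order $\log(1+\min\{n,K\})/n$, and a coherent risk measure attains this order. For continuous risk measures it is asymptotically at most one quarter of the range of the costs, and this constant is sharp. We also find its exact value for the conditional value-at-risk, and its order for the mean-deviation and shortfall risk measures.
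\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a player repeatedly selects one of several arms and pays a random cost drawn from it. When performance is measured by the mean, no policy does better in expectation than the best arm. The pseudo regret is then nonnegative, and the task is to bring it close to zero.

A risk-averse player may instead apply a risk measure to the empirical distribution of all the costs paid. \citet{sani} did so for the mean-variance criterion. \citet{xu} defined the pseudo regret for a general coherent risk measure as the expected empirical risk minus the \emph{true} risk of the best arm. They gave upper bounds for an index policy under the conditional value-at-risk (CVaR), the mean-deviation (MD) and the shortfall risk. Their quantity need not be nonnegative, so we ask how far below zero it can go. The answer shows whether zero is the right target. It also measures how much an auditor can be misled by a complete and truthful record of costs, when the person audited chose the arms.

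Several earlier results bear on this question. For mean-variance, \citet{vakili} showed that a player who knows the arms can beat every single arm by reacting to past costs. Their gap-free bound on the advantage is $O(K\log n/n)$. \citet{cassel} bound related horizon effects for general criteria, assuming regularity and that no mixture beats the best arm. Mixtures can do so: see \citet{delage}, the related work of \citet{acciaio}, and \citet{tatli} for bandits. \citet{abernethy} identified the minimax regret of online prediction with the gap between the average conditional value and the empirical value of a concave functional. They obtained logarithmic upper bounds for smooth functionals and a matching lower bound for quadratic loss. Our benchmark is the \emph{smallest} risk of any arm, and our functionals need be neither concave nor smooth. Closest in spirit are \citet{goetzmann}, who characterized manipulation-proof portfolio scores as certainty equivalents of power utility, which are entropic in logarithmic returns. Entropic risk is also characterized by time consistency \citep{kupper}. These two characterizations concern exact properties and give no rates.

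In this work we prove a quantitative characterization. Among all law-invariant convex risk measures, only the mean and the entropic risks keep the pseudo regret above $-C/n$ for every number of arms. Any other one can be understated by order $\log(1+\min\{n,K\})/n$, and this order cannot be improved. The matching upper bound also replaces $K\log n$ by $1+\log\min\{n,K\}$ in the bound of \citet{vakili} for bounded arms. At the other extreme, we find the sharp universal limit on the understatement. We then settle its order for the three risk measures of \citet{xu}. In particular, every non-exponential shortfall risk, however smooth, can be understated by order $n^{-1/2}$ with two arms.

Section 2 formulates the problem and describes the policy behind the main lower bound. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

\section{Risk-Averse MAB}

There are $K$ arms with laws $F_1,\dots,F_K$ on $[0,M]$. At time $t$, a policy $\varphi$ uses the past and private randomness to select an arm $I_t$, and receives a fresh cost $X_t$ with law $F_{I_t}$. We write $\E_t$ for expectation given $I_t$ and the history before time $t$. The empirical law of $X_1,\dots,X_n$ is $\widehat F_n$, and $S_F(x)=F((x,\infty))$.

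\subsection{Risk-averse MAB formulation}

A \emph{convex risk measure} is a convex, monotone functional $\rho$ on the bounded random variables of an atomless probability space, with $\rho(0)=0$ and $\rho(X+a)=\rho(X)+a$ for $a\in\R$. It is \emph{coherent} if it is also positively homogeneous. We always assume that $\rho(X)$ depends only on the law $F$ of $X$, and we write $\rho(F)$. The \emph{entropic} risk measures are $\lambda^{-1}\log\E e^{\lambda X}$ with $0<\lambda<\infty$.

\begin{definition}
Let $\hr=\rho(\widehat F_n)$. The pseudo regret \citep{xu} and the \emph{understatement} are
\[
R_n(\varphi)=\E\hr-\min_k\rho(F_k),\qquad
U_{n,K}=\sup_{F_1,\dots,F_K}\ \sup_\varphi\ \{-R_n(\varphi)\}.
\]
\end{definition}

Thus $R_n(\varphi)\ge-U_{n,K}$ is the best lower bound valid for all instances and policies. The policy in the supremum may be tailored to the arms and the horizon. Clearly $U_{n,K}$ is nondecreasing in $K$ and $M$. We allow ties between arms. Excluding them would not change $U_{n,K}$: our functionals are Lipschitz in the supremum norm, so small affine changes of the costs break ties and barely alter $R_n$.

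\subsection{An algorithm for understating risk}

Algorithm 1 applies to arms indexed by $k=-2m,\dots,2m$, with a common finite support that contains $0$ and $M$. It requires that
\begin{equation}\label{eq:shape}
F_k(\{a\})\text{ is affine in $k$ for }a\notin\{0,M\},\qquad F_k(\{M\})\text{ is convex in }k.
\end{equation}
The algorithm imitates a player who selects one arm at random and pulls it throughout. That player's next cost follows the posterior mixture of the arms. The algorithm pulls an arm at the posterior mean of the index instead. By Jensen's inequality, this moves some mass from $M$ to $0$ and changes nothing else.

\begin{algorithm}[ht]
\caption{Posterior-Mean Sampling}
\textbf{Input:} arms satisfying \eqref{eq:shape}, and a probability vector $w_1$ on their indices.\\
\textbf{for} $t=1,\dots,n$ \textbf{do}
\begin{enumerate}
\item Set $P_t=\sum_kw_t(k)F_k$ and $\bar k_t=\sum_kk\,w_t(k)$.
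\item Draw $I_t\in\{\lfloor\bar k_t\rfloor,\lceil\bar k_t\rceil\}$ with mean $\bar k_t$, pull it, and observe $X_t$. Let $P_t^-$ be the corresponding mixture of these two arms, and set $s_t=P_t(\{M\})-P_t^-(\{M\})$.
\item If $X_t=0$, then with probability $s_t/P_t^-(\{0\})$ \emph{relabel} it by setting $X_t'=M$. In all other cases set $X_t'=X_t$.
\item Set $w_{t+1}(k)\propto w_t(k)F_k(\{X_t'\})$.
\end{enumerate}
\textbf{end for}
\end{algorithm}

By \eqref{eq:shape}, $s_t\ge0$ and $P_t=P_t^-+s_t(\delta_M-\delta_0)$. Hence step 3 is well defined, and $X_t'$ has law $P_t$ given the history before time $t$. By Bayes' rule, $(X_1',\dots,X_n')$ has law $\sum_kw_1(k)F_k^{\otimes n}$. The values $X_t'$ serve only to update the weights. The empirical risk is computed from the actual costs $X_t$.

\section{Main results}

We first treat general convex risk measures and then the three specific ones. Constants $c,C>0$ may depend on $\rho$ and $M$, but not on $n$ or $K$, and may change from line to line. Let $n\wedge K=\min\{n,K\}$ and $b_M(q)=\rho(q\delta_M+(1-q)\delta_0)$. The following continuity condition excludes risk measures such as the essential supremum. Theorem \ref{thm:gap} does not assume it.

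\medskip\noindent\textbf{Condition 1.} For every $M>0$, $b_M(q)\to0$ as $q\downarrow0$.

\subsection{General convex risk}

\begin{theorem}\label{thm:gap}
Let $\rho$ be a convex risk measure.
\begin{itemize}
\item[(a)] If $\rho$ is the mean, then $U_{n,K}=0$. If $\rho$ is entropic, then $c/n\le U_{n,K}\le C/n$.
\item[(b)] In every other case there is $M_0$ such that, for $M\ge M_0$ and all $n,K\ge1$,
\[
U_{n,K}\ge c\,\frac{\log(1+n\wedge K)}{n}.
\]
If $\rho$ is coherent, this holds for every $M>0$.
\item[(c)] The order in (b) is attained. Let $\rho(X)=\E\max\{X,\widetilde X\}$ be the coherent Gini risk measure, where $\widetilde X$ is an independent copy of $X$. Then
\[
U_{n,K}\le M\,\frac{1+2\log(n\wedge K)}{n}.
\]
\end{itemize}
\end{theorem}

The threshold $M_0$ is needed because a risk measure may agree with an entropic one on all laws of small range. The next theorem limits the understatement from the other side.

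\begin{theorem}\label{thm:quarter}
If a convex risk measure satisfies Condition 1, then
\[
\limsup_{n\to\infty}\ \sup_KU_{n,K}\le M/4.
\]
Over this class of risk measures, the constant $1/4$ cannot be reduced, even for $K=2$.
\end{theorem}

\subsection{Conditional value-at-risk}

\begin{definition}
The CVaR at level $\alpha\in(0,1)$ is $\rho^C_\alpha(F)=(1-\alpha)^{-1}\int_\alpha^1F^{-1}(u)\,du$.
\end{definition}

\begin{theorem}\label{thm:cvar}
Let $B$ be binomial with parameters $n$ and $1-\alpha$. Under CVaR, for all $n,K\ge1$,
\[
U_{n,K}=\frac{M}{1-\alpha}\,\E\Big(1-\alpha-\frac Bn\Big)_+ .
\]
In particular, $U_{n,K}\sim M\sqrt{\alpha/(2\pi(1-\alpha)n)}$ as $n\to\infty$.
\end{theorem}

\subsection{Mean-deviation risk}

\begin{definition}
For $\gamma>0$ and $1\le p<\infty$, the MD risk is $\rho(X)=\E X+\gamma(\E|X-\E X|^p)^{1/p}$.
\end{definition}

This functional is not always monotone, but $U_{n,K}$ is defined in the same way.

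\begin{theorem}\label{thm:md}
If $p=2$, then $c/\sqrt n\le U_{n,K}\le C/\sqrt n$ for all $n,K\ge1$. If $p\ne2$, then $\liminf_nU_{n,2}>0$.
\end{theorem}

\subsection{Shortfall risk}

\begin{definition}
A \emph{loss function} is a convex nondecreasing $l:\R\to\R$ with $l(0)=0$ and $l(x)<0$ for $x<0$. Its shortfall risk is $\rho(X)=\inf\{\kappa:\E\,l(X-\kappa)\le0\}$.
\end{definition}

We call $l$ \emph{exponential} on an interval if it is there a positive multiple of $(e^{\lambda x}-1)/\lambda$ for some $\lambda\ge0$, read as $x$ when $\lambda=0$. If $l$ is exponential on $[-M,M]$, then on $[0,M]$ the shortfall risk is the mean or an entropic risk, and Theorem \ref{thm:gap}(a) applies.

\begin{theorem}\label{thm:sf}
If $l$ is not exponential on $[-M,M]$, then $c/\sqrt n\le U_{n,K}\le C/\sqrt n$ for all $K\ge2$ and all large $n$. If $l$ is $C^2$ with $l'>0$, then in contrast $U_{n,1}\le C/n$.
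\end{theorem}

\subsection{Discussion}

For $K\ge2$ and large $n$, the results are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Risk measure & Order of $U_{n,K}$ & Attained by\\
\midrule
Mean & $0$ & one arm\\
Entropic & $1/n$ & one arm\\
Gini & $\log(n\wedge K)/n$ & Algorithm 1, or one arm for small $K$\\
Non-exponential shortfall & $n^{-1/2}$ & one adaptive switch\\
CVaR, and MD with $p=2$ & $n^{-1/2}$ & one arm\\
MD with $p\neq2$ & $1$ & a fixed mixture\\
\bottomrule
\end{tabular}
\end{center}

The logarithm in the Gini row is due to feedback. A policy that ignores its observations has $R_n\ge-M/(4n)$, as noted in the proof of Lemma \ref{lem:var}. That lemma also gives
\[
U_{n,K}\le\gamma M^2\,\frac{1+2\log(n\wedge K)}n
\qquad\text{for }\rho(X)=\E X+\gamma\operatorname{Var}X.
\]
Always pulling the best arm has $R_n\le0$ under this criterion. The display therefore bounds the advantage of the optimal known-model policy over the best single arm, which is the quantity in Theorem 1 of \citet{vakili}, up to normalization.

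\citet{delage} observed that mixing can reduce mean-deviation risk. The second part of Theorem \ref{thm:md} checks this for every $p\ne2$ and $\gamma>0$. It covers $p=1$ and $\gamma\le1/2$, where MD is coherent. So the statement of \citet{xu} that minimizing the pseudo regret selects the best arm requires more than coherence.

\section{Proofs of the main results}

The starred lemmas are proved in the appendix. Sections 4.2--4.4 do not depend on Section 4.1.

\subsection{General convex risk measure}

Call $\rho$ \emph{quasi-concave} if the risk of a mixture of two laws is always at least the smaller of their risks. Say that $\rho$ has \emph{convex level sets} if every mixture of two laws of equal risk has that same risk. The main case of Theorem \ref{thm:gap}(b) is a quasi-concave $\rho$ without convex level sets, and Steps 2 and 3 treat it. Averaging over a prior to obtain a logarithm is a device from universal coding \citep{rissanen,clarke}. Here the prior is spread along a curved level set of $\rho$, and Algorithm 1 turns the curvature into lower costs.

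\step{Step 1: Preliminary results.} We use two published theorems. The first is the Kusuoka representation \citep{kusuoka,frittelli,jouini}. For each convex risk measure there is a penalty $\beta$ with values in $[0,\infty]$ such that, for all compactly supported $F$ on $[0,\infty)$,
\begin{equation}\label{eq:kus}
\rho(F)=\sup_gV_g(F),\qquad V_g(F)=\int_0^\infty g(S_F(x))\,dx-\beta(g).
\end{equation}
Here $g$ ranges over the concave nondecreasing functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$. The second theorem is the following.

\begin{lemma}[\citealp{weber}; \citealp{delbaen}, Proposition 2.5 and Section 3]\label{lem:weber}
A convex risk measure that satisfies Condition 1 and has convex level sets is the shortfall risk of a loss function.
\end{lemma}

We also need four elementary facts.

\begin{lemmastar}\label{lem:cont}
Under Condition 1, $\rho$ is uniformly continuous on the laws on $[0,M]$ for the distance $\int|S_F-S_{F'}|\,dx$. Moreover, $\E|\hr-\rho(n^{-1}\sum_tF_{I_t})|\to0$, uniformly over $K$, the arms and the policy.
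\end{lemmastar}

\begin{lemmastar}\label{lem:one}
Under Condition 1, if $b_M(q)>Mq$ for some $q$, then $U_{n,1}\ge c/n$ for all $n$. If $\rho$ is not the mean, such a $q$ exists for all large $M$.
\end{lemmastar}

\begin{lemmastar}\label{lem:var}
Let $Y_t=f(X_t)$ for a measurable $f$ with values in $[0,1]$. Let $v_t$ be the variance of $Y_t$ under $\E_t$, and let $\bar Y=n^{-1}\sum_tY_t$. For every policy on $K$ arms,
\[
\E\sum_{t=1}^n(Y_t-\bar Y)^2\ge\E\sum_{t=1}^nv_t-1-2\log(n\wedge K).
\]
\end{lemmastar}

Given $0=a_0<\dots<a_d=M$, we identify a law on these points with the vector $\theta\in\R^d$ of its masses at $a_1,\dots,a_d$. These vectors form a simplex $\Sigma$.

\begin{lemmastar}\label{lem:smooth}
Let $\theta$ have a $C^2$ density $\pi$ with compact support in the interior of $\Sigma$, and let $\rho$ be Lipschitz near that support. If $\widehat\theta$ is the empirical law of $n$ conditionally independent draws from $\theta$, then $|\E\rho(\widehat\theta)-\E\rho(\theta)|=O(1/n)$.
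\end{lemmastar}

\step{Step 2: Finding a curved family of laws of equal risk.} Write $\theta=(y,h)$, where $h$ is the mass at $M$. Increasing $h$ with $y$ fixed moves mass from $0$ to $M$. Given $\eta>0$, let $J_a=(-a\eta,1+a\eta)$.

\begin{lemma}\label{lem:geom}
Suppose that $\rho$ satisfies Condition 1, is quasi-concave, and does not have convex level sets. Then there are points $0=a_0<\dots<a_d=M$, an open convex set $O$ whose closure is interior to $\Sigma$, numbers $\eta\in(0,1/2]$ and $\kappa>0$, an open ball $\Omega\subset\R^{d-1}$, and a bi-Lipschitz map $(\omega,\xi)\mapsto F_{\omega,\xi}$ from $\Omega\times J_8$ onto an open subset of $O$, with these properties.
\begin{itemize}
\item[(i)] On $O$, $\rho$ is Lipschitz and $\rho(y,h')-\rho(y,h)\ge(h'-h)/M$ for $h'\ge h$.
\item[(ii)] The risk $\rho(F_{\omega,\xi})=r(\omega)$ does not depend on $\xi$.
\item[(iii)] The $y$-part of $F_{\omega,\xi}$ is affine in $\xi$. Its $h$-part $\psi_\omega(\xi)$ is convex in $\xi$, and
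\[
\psi_\omega(0)-2\psi_\omega(1/2)+\psi_\omega(1)\ge\kappa.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By hypothesis, some mixture of two laws has a larger risk than both. After a translation, both laws are supported in $[2,M-1]$ for some $M$. By Lemma \ref{lem:cont}, we may take them to be supported on finitely many points $a_1,\dots,a_{d-1}$ of that interval. Mix each with the same small amount of the uniform law on $a_0,\dots,a_d$. This gives interior points $A,A'$ of $\Sigma$ with the same mass $q$ at $M$. If the amount is small enough, then $b_M(q)<1/2$, $\rho>3/2$ on the segment $[A,A']$, and the maximum $r_1$ of $\rho$ on this segment exceeds $\rho(A)$ and $\rho(A')$. Choose a product $O=Y\times H$ of open convex sets that contains the segment, has closure interior to $\Sigma$, and on which $\rho(y,h)>b_M(h)+1$.

We first prove (i). For $\theta\in O$ we have $S_\theta\ge\inf H>0$ on $[0,M)$. Every $g$ in \eqref{eq:kus} is $(1/\inf H)$-Lipschitz on $[\inf H,1]$, so $\rho$ is Lipschitz on $O$. Since $S_\theta=h$ on $[M-1,M)$,
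\[
V_g(y,h)\le M-1+g(h)-\beta(g)\le M(1-g(h))+b_M(h).
\]
Thus every $g$ that is sufficiently close to optimal at $(y,h)$ has $1-g(h)\ge1/M$. For such $g$, concavity gives
\[
V_g(y,h')-V_g(y,h)\ge g(h')-g(h)\ge(h'-h)(1-g(h))\ge(h'-h)/M.
\]
This proves (i).

By (i), the map $(y,h)\mapsto(y,\rho(y,h))$ is a bi-Lipschitz bijection from $O$ onto an open set $O'$. Write its inverse as $(y,r)\mapsto(y,\psi(y,r))$. A mixture of two points of $O$ with risk $r$ has risk at least $r$. Hence $\psi(\cdot,r)$ is convex along every segment on which it is defined.

Fix $h_-\in H$ with $h_-<q$. Choose $r_0<r_1$ that exceeds $\rho(A)$ and $\rho(A')$ and satisfies $M(r_1-r_0)<q-h_-$. Around a maximizer of $\rho$ on $[A,A']$ there is a subsegment, from $(y_0,q)$ to $(y_0+v,q)$, on which $\rho\ge r_0$, with equality at both ends. For $(y,q)$ in this subsegment, (i) gives $\rho(y,h_-)<r_0\le\rho(y,q)$, so $(y,r_0)\in O'$. The convex function $\xi\mapsto\psi(y_0+\xi v,r_0)$ equals $q$ at $0$ and $1$, and is smaller at the maximizer. It is therefore smaller at $1/2$.

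For $\omega=(z,r)\in(y_0+v^\perp)\times\R\cong\R^{d-1}$, put
\[
F_{\omega,\xi}=\big(z+\xi v,\ \psi(z+\xi v,r)\big).
\]
Since $O'$ is open and $\psi$ is continuous, all the claims hold for small $\eta$ and $\kappa$ and a small ball $\Omega$ around $(y_0,r_0)$.
\end{proof}

\step{Step 3: Bounding the gain of Algorithm 1.}

\begin{lemma}\label{lem:log}
Under the hypotheses of Lemma \ref{lem:geom}, and for the $M$ given there,
\[
U_{n,4m+1}\ge\frac{c\log(m+1)-C}{n}\qquad\text{for all integers }1\le m\le\sqrt n.
\]
\end{lemma}

\begin{proof}
We construct a random instance, count the relabelings, and convert them into a reduction of the empirical risk. No constant below depends on $m$.

\emph{The instance.} Let $\Omega'$ be the ball concentric with $\Omega$ and of half its radius. Fix a $C^2$ density $\pi$ that has compact support in the image of $\Omega\times J_4$ and is bounded away from zero on the image of $\Omega'\times J_3$. Draw $\theta=F_{\omega,\xi}$ from $\pi$. Since the parametrization is bi-Lipschitz, $(\omega,\xi)$ has a density that is at least $c$ on $\Omega'\times J_3$. Independently draw $j$ uniformly from $\{-2m,\dots,2m\}$. Set
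\[
\tau=\eta/\sqrt n,\qquad\xi_0=\xi-j\tau,\qquad W=(\omega,\xi_0),\qquad F_k=F_{\omega,\xi_0+k\tau}\quad(|k|\le2m).
\]
These arms are defined because $m\tau\le\eta$. They are functions of $W$, satisfy \eqref{eq:shape}, and all have risk $r(\omega)$. Also $F_j=\theta$. The joint density of $(W,j)$ satisfies
\begin{equation}\label{eq:dens}
f(W,k)\ge\frac c{4m+1}\qquad\text{for }W\in\Omega'\times J_1,\ |k|\le2m.
\end{equation}

Given $W$, run Algorithm 1 with $w_1(k)=\Pp\{j=k\mid W\}$. By Section 2.2, $(W,X_1',\dots,X_n')$ has the same law as if the $X_t'$ were independent draws from $F_j$. Let $\widehat\theta$ be the empirical law of the $X_t'$. Lemma \ref{lem:smooth} gives
\begin{equation}\label{eq:ref}
\E\rho(\widehat\theta)\le\E\,r(\omega)+C/n.
\end{equation}

\emph{The number of relabelings.} Call this number $L$, so that $\E L=\sum_t\E s_t$. The piecewise linear interpolation of $k\mapsto F_k(\{M\})$ is an affine function plus $\sum_{|i|<2m}D_i\,(k-i)_+$, where
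\[
D_i=F_{i+1}(\{M\})-2F_i(\{M\})+F_{i-1}(\{M\})\ge0.
\]
The quantity $s_t$ is the gap in Jensen's inequality for this function under $w_t$. For every bounded $Z$ we have $\E Z_+-(\E Z)_+=\min\{\E Z_+,\E Z_-\}$. Applying this to each $(k-i)_+$ gives
\begin{equation}\label{eq:jensen}
s_t\ge\sum_{|i|\le m}D_i\sum_{u=1}^mu\,\min\{w_t(i+u),w_t(i-u)\}.
\end{equation}

All masses of the arms are bounded away from zero and are Lipschitz in $\xi$. So $\mathrm{KL}(F_{i+u},F_{i-u})\le\chi^2(F_{i+u},F_{i-u})\le Cu^2/n$. Suppose that $tu^2\le n$. Bayes' rule and \eqref{eq:dens} give
\begin{align}
\E\big[D_i\min\{w_t(i+u),w_t(i-u)\}\big]
&\ge\frac c{4m+1}\int_{\Omega'\times J_1}D_i\sum_x\min\big\{F_{i+u}^{\otimes(t-1)}(x),F_{i-u}^{\otimes(t-1)}(x)\big\}\,dW\notag\\
&\ge\frac c{4m+1}\int_{\Omega'\times J_1}D_i\,dW.\label{eq:test}
\end{align}
The last step uses $\sum_x\min\{P(x),P'(x)\}\ge\frac12e^{-\mathrm{KL}(P,P')}$ \citep[Lemma 2.6]{tsybakov}.

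To bound the integral, fix $\omega$ and $|i|\le m$, and let $\Delta(x)=\psi_\omega(x+\tau)-\psi_\omega(x)$. As $\xi_0$ ranges over $J_1$, the point $\xi_0+i\tau$ covers $(0,1)$. Therefore
\[
\int_{J_1}D_i\,d\xi_0\ge\int_0^1[\Delta(x)-\Delta(x-\tau)]\,dx=\int_{1-\tau}^1\Delta(x)\,dx-\int_{-\tau}^0\Delta(x)\,dx.
\]
Since $\psi_\omega$ is convex and $\tau\le1/2$, we have $\Delta\ge2\tau[\psi_\omega(1)-\psi_\omega(1/2)]$ on $[1-\tau,1]$, and $\Delta\le2\tau[\psi_\omega(1/2)-\psi_\omega(0)]$ on $[-\tau,0]$. The display is thus at least $2\kappa\tau^2=2\kappa\eta^2/n$.

For each $u\le m$ there are $\lfloor n/u^2\rfloor\ge n/(2u^2)$ times $t$ with $tu^2\le n$. Summing \eqref{eq:jensen} over $t$ and using \eqref{eq:test}, we obtain
\begin{equation}\label{eq:count}
\E L\ge c\,\frac{2m+1}{4m+1}\sum_{u=1}^mu\cdot\frac n{2u^2}\cdot\frac1n\ge c\log(m+1).
\end{equation}

\emph{The reduction in risk.} If $\widehat\theta=(y,h)$, then $\widehat F_n=(y,h-L/n)$. Choose $\varepsilon\in(0,1)$ such that every point within distance $2\varepsilon$ of the support of $\pi$ lies in $O$. By Chebyshev's inequality, $\widehat\theta$ is within $\varepsilon$ of that support except with probability $C/n$. When it is, monotonicity and Lemma \ref{lem:geom}(i) give
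\[
\rho(\widehat\theta)-\hr\ge\frac{\min\{L/n,\varepsilon\}}M\ge\frac{\varepsilon L}{Mn}.
\]
Otherwise the difference is still nonnegative, and $L/n\le1$. Together with \eqref{eq:ref} and \eqref{eq:count}, this shows that $\E[r(\omega)-\hr]\ge(c\log(m+1)-C)/n$. Finally, $\E[r(\omega)-\hr\mid W]$ is minus the pseudo regret of a policy on a fixed instance, so it is at most $U_{n,4m+1}$.
\end{proof}

\step{Step 4: Establishing the bounds on the understatement.}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:gap}}}]
(a) The claim for the mean is immediate. For entropic risk, let $Y_t=\exp\{\lambda(X_t-\rho(F_{I_t}))\}$. Then $\E_tY_t=1$ and $e^{-\lambda M}\le Y_t\le e^{\lambda M}$. By Taylor's theorem,
\[
\hr-\min_k\rho(F_k)\ge\lambda^{-1}\log\bar Y\ge\lambda^{-1}(\bar Y-1)-C(\bar Y-1)^2.
\]
The right side has mean at least $-C/n$. The lower bound on $U_{n,K}$ follows from Lemma \ref{lem:one}, since $b_M(1/2)>M/2$.

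(b) If Condition 1 fails, then $b_M(q)\ge c$ for some $M$ and all $q>0$, because $b_M$ is nondecreasing. The single arm $q\delta_M+(1-q)\delta_0$ has $\E\hr\le Mnq$. Letting $q\downarrow0$ gives $U_{n,1}\ge c$, which suffices.

Now assume Condition 1. For large $M$, Lemma \ref{lem:one} gives $U_{n,K}\ge c/n$. This proves the claim whenever $n\wedge K$ is below any fixed bound, so we may assume that $n\wedge K$ is large. There are three cases.
\begin{itemize}
\item If $\rho$ is not quasi-concave, then after a translation some mixture of two arms has a smaller risk than both. Draw the arms independently with the weights of this mixture. Lemma \ref{lem:cont} gives $\liminf_nU_{n,2}>0$ for large $M$.
\item If $\rho$ has convex level sets, it is a shortfall risk by Lemma \ref{lem:weber}. It is neither the mean nor entropic, so $l$ is not exponential on $[-M,M]$ for large $M$. Theorem \ref{thm:sf} gives $U_{n,2}\ge c/\sqrt n$ for large $n$.
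\item Otherwise Lemma \ref{lem:log} applies. Take $m=\min\{\lfloor(K-1)/4\rfloor,\lfloor\sqrt n\rfloor\}$ and note that $m+1\ge\sqrt{n\wedge K}/4$.
\end{itemize}
Each case gives the claim. If $\rho$ is coherent, then $U_{n,K}$ is proportional to $M$, so the claim holds for every $M$.

(c) Here $\rho(F)=\int_0^M[S_F+S_F(1-S_F)]\,dx$. Fix $x$ and let $Y_t=\mathbf 1\{X_t>x\}$. At $\widehat F_n$ the integrand is $\bar Y+n^{-1}\sum_t(Y_t-\bar Y)^2$, and at $F_{I_t}$ it is $\E_tY_t+v_t$. Apply Lemma \ref{lem:var} and integrate over $x$ to get
\[
\E\hr\ge\frac1n\E\sum_t\rho(F_{I_t})-M\,\frac{1+2\log(n\wedge K)}n.\qedhere
\]
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:quarter}}}]
Let $F=\sum_kw_kF_k$ be a mixture with positive weights, and write $S=S_F$ and $S_k=S_{F_k}$. Where $S=0$, every $S_k$ vanishes. Where $S_k>S>0$, concavity gives $g(S)\ge g(S_k)S/S_k$, so
\[
g(S_k)-g(S)\le1-\frac S{S_k}\le\frac{S_k}{4S}.
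\]
Where $S_k\le S$, the left side is nonpositive. By \eqref{eq:kus}, $\rho(F_k)-\rho(F)\le\int_{\{S>0\}}S_k/(4S)\,dx$, with the integral taken over $[0,M]$. Averaging with the weights $w_k$ gives
\[
\min_k\rho(F_k)-\rho(F)\le M/4.
\]
Apply this to $F=n^{-1}\sum_tF_{I_t}$ and use Lemma \ref{lem:cont} to obtain the upper bound.

For sharpness, take $0<q<1/2$ and $\rho(X)=\max\{\E X,\ \rho^C_{1-q}(X)-M/2\}$. This is a convex risk measure that satisfies Condition 1. The arms $\delta_{M/2}$ and $q\delta_M+(1-q)\delta_0$ both have risk $M/2$. Their equal mixture has mean $M/4+qM/2$ and CVaR $3M/4$, so its risk is $M/4+qM/2$. Hence $\liminf_nU_{n,2}\ge M/4-qM/2$, and $q$ is arbitrary.
\end{proof}

\subsection{Conditional value-at-risk measure}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:cvar}}}]
Let $q=1-\alpha$. For arm $k$, let $\chi_k$ equal $1$ above the $\alpha$-quantile and $0$ below it. Choose its value in $[0,1]$ at the quantile so that $\int\chi_k\,dF_k=q$. With $Y_t=\chi_{I_t}(X_t)$, we have $\E_tY_t=q$ and $\E_t[X_tY_t]=q\rho(F_{I_t})$. The formula of \citet{rockafellar} and the inequality $(X_t-\eta)_+\ge Y_t(X_t-\eta)$ give
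\[
\hr=\min_{0\le\eta\le M}\Big\{\eta+\frac1{nq}\sum_t(X_t-\eta)_+\Big\}\ge\frac1{nq}\sum_tX_tY_t-\frac Mq(\bar Y-q)_+.
\]
Given the whole run, draw independent Bernoulli variables with means $Y_1,\dots,Y_n$. Since $\E_tY_t=q$, they are unconditionally independent with mean $q$. Jensen's inequality gives
\[
\E(\bar Y-q)_+\le\E(B/n-q)_+=\E(q-B/n)_+,
\]
which proves the upper bound. The single arm $q\delta_M+(1-q)\delta_0$ attains it, since its risk is $M$ and $\hr=M\min\{B/(nq),1\}$. The asymptotic formula follows from the central limit theorem.
\end{proof}

\subsection{Mean-deviation risk measure}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:md}}}]
MD commutes with increasing affine maps of the costs, so we may work on any interval.

\step{Step 1: The case $p=2$.} Take $M=1$. For a single Bernoulli arm with mean $1/(4n)$, the standard deviation is at least $\sqrt3/(4\sqrt n)$. If $B$ ones are observed, the empirical standard deviation is at most $\sqrt{B/n}\le B/\sqrt n$, which has mean $1/(4\sqrt n)$. This proves the lower bound.

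For the upper bound, let $\sigma_t$ be the standard deviation of $F_{I_t}$, let $\bar X_t$ be the mean of the first $t$ costs, and let $Q_t=\sum_{i\le t}(X_i-\bar X_t)^2$, with $Q_0=\bar X_0=0$. Then
\[
z_t:=Q_t-Q_{t-1}=(1-1/t)(X_t-\bar X_{t-1})^2\in[0,1],\qquad\E_tz_t\ge(1-1/t)\sigma_t^2.
\]
Put $\Psi_t=\sqrt{(t+1)(1+Q_t)}$ and $e_t=\Psi_{t-1}/t\in(0,1]$. Then $\Psi_t$ is the geometric mean of $a=(t+1)e_t$ and $b=te_t+z_t/e_t$. Since $\sqrt{ab}\ge(a+b)/2-(a-b)^2/(8\min\{a,b\})$,
\[
\Psi_t-\Psi_{t-1}\ge\frac12\Big(e_t+\frac{z_t}{e_t}\Big)-\frac1{8t}-\frac{\sqrt t\,z_t}{8(1+Q_{t-1})^{3/2}}.
\]
Under $\E_t$, the first term has mean at least $\sqrt{\E_tz_t}\ge\sigma_t-1/t$. Because $1+Q_t\le2(1+Q_{t-1})$,
\[
\sum_t\frac{z_t}{(1+Q_{t-1})^{3/2}}\le2^{3/2}\int_1^\infty x^{-3/2}dx<6.
\]
Summing over $t$ gives $\E\Psi_n\ge\E\sum_t\sigma_t-C\sqrt n$. Also $\Psi_n\le\sqrt{nQ_n}+\sqrt{2n+1}$. Since $n\hr=\sum_tX_t+\gamma\sqrt{nQ_n}$, we conclude that $n\E\hr\ge\E\sum_t\rho(F_{I_t})-C\sqrt n$.

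\step{Step 2: The case $p\ne2$.} Let $F_0$ be uniform on $\{\pm1,\pm2\}$. On this set the even functions $1,|x|^p$ are linearly independent. So are the odd functions $x,\operatorname{sgn}(x)|x|^{p-1}$, because $p\ne2$. For any $a,b\in\R$, there is therefore a signed measure $\nu$ on the set with
\[
\int d\nu=0,\quad\int x\,d\nu=1,\quad\int|x|^pd\nu=a,\quad\int\operatorname{sgn}(x)|x|^{p-1}d\nu=b.
\]
For small $|s|$, $F_s=F_0+s\nu$ is a law with mean $s$, and
\[
\rho(F_s)=s+\gamma\big[m_0+as+(m_2-pb)s^2+o(s^2)\big]^{1/p},
\]
where $m_0>0$ and $m_2$ depend only on $p$. Choose $a$ so that the linear term of $\rho(F_s)$ vanishes. Then choose $b$ so negative that the quadratic term is positive. For small $s>0$, both $F_s$ and $F_{-s}$ have a larger risk than their equal mixture $F_0$. Selecting between these two arms by a fair coin gives $\E\hr\to\rho(F_0)$.
\end{proof}

\subsection{Shortfall risk measure}

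\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:sf}}}]
Let $r=\min_k\rho(F_k)$, $N_t=\sum_{i\le t}l(X_i-r)$ and $G(\kappa)=n^{-1}\sum_tl(X_t-\kappa)$. The function $G$ is continuous and nonincreasing, $\hr\in[0,M]$, and $G(\hr)=0$.

\step{Step 1: Upper bounds.} By convexity, there is $\varepsilon>0$ such that the slopes of $l$ on $[-2\varepsilon,\infty)$ are bounded away from zero. Let $f$ be the fraction of costs with $X_t-\hr\ge-\varepsilon$. Then $0=G(\hr)\le f\,l(M)+(1-f)\,l(-\varepsilon)$, so $f\ge c$. These costs alone give $|G(r)|\ge c\min\{|r-\hr|,\varepsilon\}$. As $|r-\hr|\le M$, it follows that
\begin{equation}\label{eq:root}
|\hr-r|\le C|N_n|/n,\qquad r-\hr\le C(N_n)_-/n.
\end{equation}
Since $\E_t\,l(X_t-r)\ge0$, the process $N_t$ dominates a mean-zero martingale with bounded increments. Thus $\E(N_n)_-\le C\sqrt n$, and $U_{n,K}\le C/\sqrt n$.

Now let $K=1$ and let $l$ be $C^2$ with $l'>0$. Put $\widehat\Lambda=n^{-1}\sum_tl'(X_t-r)$ and $\Lambda=\E\widehat\Lambda\ge l'(-M)$. Expanding $G(\hr)=0$ at $r$ gives
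\[
\Lambda(\hr-r)=N_n/n-(\hr-r)(\widehat\Lambda-\Lambda)+O((\hr-r)^2).
\]
Here $\E N_n=0$. By \eqref{eq:root} and the Cauchy--Schwarz inequality, the other terms on the right have mean $O(1/n)$, uniformly over the arm. Hence $U_{n,1}\le C/n$.

\step{Step 2: Finding two arms of equal risk and different slopes.} Fix $r\in(0,M)$, and let $a\in(-r,0)$ and $b\in(0,M-r)$ be points at which $l$ is differentiable. There is a unique law on $\{r+a,r+b\}$ with $\E\,l(X-r)=0$. Its risk is $r$, and its \emph{slope} is
\[
\E\,l'(X-r)=\frac{l(b)l'(a)-l(a)l'(b)}{l(b)-l(a)}>0.
\]
Suppose that the slope equals the same number $\Lambda$ for all such $a,b$. Then
\[
\frac{l'(a)-\Lambda}{l(a)}=\frac{l'(b)-\Lambda}{l(b)},
\]
so both sides equal a constant $\lambda$. Thus $l'=\Lambda+\lambda l$ almost everywhere on $(-r,M-r)$. As $l$ is convex and $l(0)=0$, it is exponential on this interval. Any two such intervals overlap around $0$. So if this happened for every $r$, then $l$ would be exponential on $[-M,M]$. Hence there are two such arms with a common risk $r$ and slopes $\Lambda_1<\Lambda_2$.

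\step{Step 3: Establishing the lower bound.} We adapt the idea of reacting to interim performance \citep{goetzmann}. Pull arm 1 up to time $n'=\lfloor n/2\rfloor$. If $N_{n'}\le0$, continue with arm 1, and otherwise switch to arm 2. Let $\bar\Lambda$ equal $\Lambda_1$ in the first case and $(\Lambda_1+\Lambda_2)/2$ in the second. Then $\widehat\Lambda-\bar\Lambda\to0$ in probability.

Here $N_t$ is a martingale, so $\sqrt n(\hr-r)$ is bounded in $L^2$ by \eqref{eq:root}. The function $l$ is differentiable at the finitely many values of $X_t-r$, and therefore
\[
0=G(\hr)=N_n/n-(\hr-r)\big(\widehat\Lambda+o_P(1)\big).
\]
It follows that $\sqrt n(\hr-r)-N_n/(\sqrt n\,\bar\Lambda)$ tends to zero in probability. Being bounded in $L^2$, it also tends to zero in $L^1$. Since $\bar\Lambda$ is known at time $n'$ and $\E N_{n'}=0$,
\[
\E\frac{N_n}{\bar\Lambda}=\E\frac{N_{n'}}{\bar\Lambda}=-\Big(\frac1{\Lambda_1}-\frac2{\Lambda_1+\Lambda_2}\Big)\E(N_{n'})_+.
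\]
Let $\sigma^2>0$ be the variance of $l(X-r)$ under arm 1. The central limit theorem gives
\[
\sqrt n\,R_n(\varphi)\longrightarrow-\Big(\frac1{\Lambda_1}-\frac2{\Lambda_1+\Lambda_2}\Big)\frac{\sigma}{2\sqrt\pi}<0.\qedhere
\]
\end{proof}

\section{Concluding remarks}

We have bounded the risk-averse pseudo regret from below. Every convex risk measure other than the mean allows it to be negative. Only for entropic risk does the effect stay at order $1/n$ as the number of arms grows. For CVaR, MD and non-exponential shortfall, the worst-case effect is at least of order $n^{-1/2}$, which is the order of the sampling error itself. A pseudo regret close to zero on that scale therefore need not mean that a policy is close to optimal on that scale.

Two questions remain open. We do not know the best constant in Theorem \ref{thm:quarter} for coherent risk measures, since our extremal examples are only convex. We also have no description of all the risk measures that attain the logarithmic order in Theorem \ref{thm:gap}.

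\section*{Appendix}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:cont}}}]
For laws on $[0,M]$, only functions $g$ with $\beta(g)\le M+1$ matter in \eqref{eq:kus}. For these, $g(q)\le(b_T(q)+M+1)/T$ for every $T>0$. Condition 1 then gives $\sup_gg(q)\to0$ as $q\downarrow0$. Each $g$ is subadditive and concave, so
\[
|\rho(F)-\rho(F')|\le\sup_g\int_0^Mg(|S_F-S_{F'}|)\,dx\le M\sup_gg\Big(\frac1M\int_0^M|S_F-S_{F'}|\,dx\Big).
\]
This proves uniform continuity. For each $x$, the variables $\mathbf 1\{X_t>x\}-S_{F_{I_t}}(x)$ are martingale differences with variance at most $1/4$. The expected distance between $\widehat F_n$ and $n^{-1}\sum_tF_{I_t}$ is thus at most $M/(2\sqrt n)$. The second claim follows because $0\le\rho\le M$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:one}}}]
For small $\varepsilon>0$, the continuous function $\chi(q)=b_M(q)-Mq-\varepsilon q(1-q)$ takes a positive value. It vanishes at $0$ and $1$, so it has a maximizer $q_*\in(0,1)$. Pull the arm $q_*\delta_M+(1-q_*)\delta_0$, and let $\widehat q$ be the observed frequency of $M$. Then
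\[
\E\hr=\E b_M(\widehat q)\le\chi(q_*)+Mq_*+\varepsilon\E[\widehat q(1-\widehat q)]=b_M(q_*)-\varepsilon q_*(1-q_*)/n.
\]
If $\rho$ is not the mean, some $g$ with $\beta(g)<\infty$ has $g(q)>q$ for some $q$. Then $b_M(q)\ge Mg(q)-\beta(g)>Mq$ for large $M$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:var}}}]
Let $Q=\sum_t(Y_t-\bar Y)^2$, and let $\bar Y_{t-1}$ be the mean of the first $t-1$ values. Then $Q=\sum_{t\ge2}(1-1/t)(Y_t-\bar Y_{t-1})^2$. Since $v_t\le1/4$,
\[
\E Q\ge\E\sum_t(1-1/t)v_t\ge\E\sum_tv_t-(1+\log n)/4.
\]

For the bound in $K$, put $\mu_t=\E_tY_t$ and $\epsilon_t=Y_t-\mu_t$, with averages $\bar\mu$ and $\bar\epsilon$. Let $V=\sum_t(\mu_t-\bar\mu)^2$. Then
\begin{equation}\label{eq:anova}
Q=\sum_t\epsilon_t^2-n\bar\epsilon^2+V+2\sum_t\epsilon_t(\mu_t-\bar\mu).
\end{equation}
The $\mu_t$ lie in a fixed set $\mathcal A$ of at most $K$ numbers. Let $a_*$ be an element of $\mathcal A$ nearest to $\bar\mu$. Then $n(a_*-\bar\mu)^2\le V$, so
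\[
\sum_t(\mu_t-a_*)^2\le2V,\qquad2n\bar\epsilon(a_*-\bar\mu)\ge-2n\bar\epsilon^2-V/2.
\]
Substituting in \eqref{eq:anova} gives
\[
Q\ge\sum_t\epsilon_t^2-3n\bar\epsilon^2-\max_{a\in\mathcal A}Z_a,\qquad Z_a=-2\sum_t\epsilon_t(\mu_t-a)-\frac14\sum_t(\mu_t-a)^2.
\]
We bound the maximum as for the offset processes of \citet{rakhlin}. Hoeffding's lemma, applied conditionally at each time, gives $\E e^{Z_a/2}\le1$. Hence $\E\max_aZ_a\le2\log K$. Since $\E\,n\bar\epsilon^2\le1/4$, we get $\E Q\ge\E\sum_tv_t-3/4-2\log K$. The two bounds together prove the lemma.

If the policy ignores its observations, the last term of \eqref{eq:anova} has mean zero, and then $\E Q\ge\E\sum_tv_t-1/4$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:smooth}}}]
Let $k_0,\dots,k_d$ be nonnegative integers with sum $n$, and put $k=(k_1,\dots,k_d)$. Let $\Theta_k\in\Sigma$ have the Dirichlet law with parameters $k_0+1,\dots,k_d+1$. Comparing the multinomial and Dirichlet densities gives
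\[
\Pp\{\widehat\theta=k/n\}=\frac{n!}{(n+d)!}\,\E\,\pi(\Theta_k).
\]
Uniformly in $k$, we have $\E\Theta_k=k/n+O(1/n)$ and $\E|\Theta_k-k/n|^2=O(1/n)$. By Taylor's theorem, the probability is $n^{-d}[\pi(k/n)+O(1/n)]$. There are $O(n^d)$ values of $k$, and $\rho$ is bounded on $\Sigma$. Therefore
\[
\E\rho(\widehat\theta)=n^{-d}\sum_k\rho(k/n)\pi(k/n)+O(1/n).
\]
The function $\rho\pi$, extended by zero, is Lipschitz and compactly supported. This Riemann sum is thus $\int\rho\pi+O(1/n)$.
\end{proof}

\end{document}
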